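\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\E{\mathbb{E}}
\newcommand\one{\mathbf{1}}
\newcommand\sG{\mathcal{G}}
\newcommand\sS{\mathcal{S}}
\newcommand\sY{\mathcal{Y}}
\newcommand\sH{\mathcal{H}}
\newcommand\oc{\otimes^{\mathrm{c}}}
\newcommand\Certify{\textsc{Certify}}
\newcommand\UnmixPairs{\textsc{UnmixPairs}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Obs}{Obs}
\DeclareMathOperator{\Ctr}{Ctr}
\newcommand\algbox[1]{\begin{center}\framebox{\begin{minipage}{5.7in}#1\end{minipage}}\end{center}}

\title{Global Identifiability and Unmixing of Latent Parse Trees\\ from Word Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

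\begin{document}
\maketitle

\begin{abstract}
We study two questions about the constituency parsing models of Hsu, Kakade and Liang, in which the parse tree has a hidden, uniformly random topology. First, exactly which parameters produce the same data? Their Jacobian checker gives a local answer for fixed sentence lengths. We give a checker whose answer is global and covers all lengths, together with a polynomial-time certificate that determines the equivalence classes. Second, which statistics are needed to find the parameters? For any number $k$ of hidden states and any vocabulary of at least two words, we show that the word-pair marginals of sentences of length at most $3k-1$ determine almost every grammar up to a change of basis. The grammar can be computed from these marginals in polynomial time. If the two children of a node are generated independently, only the names of the states remain undetermined. Order two is optimal, and for a fixed vocabulary the length is optimal up to a constant factor.
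\end{abstract}

\section{Introduction}

A probabilistic context-free grammar (PCFG) explains a sentence by a tree of hidden states. In unsupervised learning we see only the sentences, so the shape of the tree is hidden too, and it changes from one example to the next. This raises a question of identifiability (what do the data determine?) and a question of computation (how do we find it, given that EM \cite{lari} is a local method?). We address both for the constituency models of Hsu, Kakade and Liang \cite{hkl}, which have $k$ hidden states, $d$ word types and a uniformly random topology.

For a fixed topology, much is known about identifiability. In particular, hidden Markov models can be identified with more states than symbols \cite{amr,hgkd} and, under suitable conditions, from pairs of observations \cite{hkl,hfs}. For random topologies, the main theorem of \cite{hkl}, which builds on \cite{rothenberg,bamber}, says that the rank of a Jacobian at a random point decides local identifiability from a given finite list of moments. This leaves three things open. A negative answer says nothing about longer sentences. A positive answer does not say how many solutions there are, or how they are related. And each run concerns a single model size, so the numerical findings of \cite{hkl} stop at $k,d\le 8$.

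We strengthen that theorem for families of constituency models (Theorem~\ref{thm:checker}). For moments of any fixed order, one run of our checker decides global identifiability from all sentence lengths together. If three further rank conditions hold, the answer extends to the full sentence distribution, and two parameters are equivalent exactly when their grammars differ by a change of basis. We prove that the PCFG and its two factorized variants, PCFG-I and PCFG-IE, are certified in this way for all $k,d\ge2$ (Theorem~\ref{thm:models}). It is well known that a change of basis preserves the distribution (see, e.g., \cite{cohen}), and this already explains the non-identifiability conjectured for all lengths in \cite{hkl}. What we prove is that word pairs leave no other ambiguity.

On the computational side, spectral methods for PCFGs \cite{cohen} need the topologies as input. Without them, one can pose learning as low-rank matrix completion and use a convex relaxation \cite{bailly}. Guarantees are known for anchored grammars with restricted ambiguity \cite{clark}, and for layered random grammars with observed root labels \cite{parley}. The closest work is again \cite{hkl}. Its unmixing method recovers PCFG-IE from third-order moments when $d\ge k$, but does not extend directly to PCFG-I, because left and right steps in the tree can be interleaved in too many ways.

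Our approach is to sum the interleavings instead of separating them. After a change of variables, the generating function of the pair marginals is a rational function of three variables. Sending one variable to infinity gives a linear realization problem, whose solution reduces the recovery of the productions to a linear system. To our knowledge, this is the first proof that pair marginals determine a grammar with unrestricted binary productions, and the first polynomial-time recovery algorithm for these models that works for all $k$ and $d$. As in \cite{hkl}, the algorithms take exact moments as input.

\section{Notation}

We write $\one$ for an all-ones vector, $e_i$ for a coordinate vector, $\otimes$ for the Kronecker product and $\adj$ for the adjugate. Column $j$ of $A\oc A'$ is the Kronecker product of the $j$th columns of $A$ and $A'$. For a $k\times k$ matrix $A$, a matrix $C$ with $k$ columns and a vector $\pi$, put
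\[
\Obs(C,A)=\begin{pmatrix}C\\ CA\\ \vdots\\ CA^{k-1}\end{pmatrix},
\qquad
\Ctr(A,\pi)=\begin{pmatrix}\pi&A\pi&\cdots&A^{k-1}\pi\end{pmatrix}.
\]
Degree means total degree unless a variable is named. Throughout, $k,d\ge2$. We often use the fact that a nonempty Zariski open subset of $\C^n$ contains almost every point of $\R^n$.

\section{Parsing models}\label{sec:models}

A \emph{grammar} is a triple $\gamma=(\pi,B,O)\in\C^k\times\C^{k^2\times k}\times\C^{d\times k}$ in which every column sums to one. It is \emph{stochastic} if its entries are nonnegative reals. In that case $\pi$ is the law of the root state, $B$ holds the laws of the two children given their parent, and $O$ holds the emission laws. Complex entries are allowed because they simplify the proofs.

A \emph{topology} is an ordered full binary tree. Let $c_L$ be the number of topologies with $L$ leaves. Put $\Phi_\tau=O$ if $\tau$ is a leaf, and $\Phi_\tau=(\Phi_{\tau_1}\otimes\Phi_{\tau_2})B$ if $\tau$ has subtrees $\tau_1,\tau_2$. Encode the words $x_1,\dots,x_L$ as coordinate vectors in $\R^d$. The law of the sentence given the topology $\tau$ is $\Phi_\tau\pi$, and the topology is uniform given $L$:
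\begin{equation}\label{eq:law}
\E[x_1\otimes\cdots\otimes x_L\mid L]=c_L^{-1}\sum_{\tau\text{ with $L$ leaves}}\Phi_\tau\pi .
\end{equation}
For a non-stochastic grammar, \eqref{eq:law} and its marginals define the moments. The transition matrices from a parent to its left and right child are
\[
T_1=(I\otimes\one^\top)B,\qquad T_2=(\one^\top\otimes I)B .
\]
We call a grammar \emph{balanced} if $T_1=T_2$.

\paragraph{Families.}
A \emph{family} consists of a nonempty open connected set $\Theta\subseteq[0,1]^n$ and a polynomial map $\theta\mapsto\gamma(\theta)$ that takes $\Theta$ to stochastic grammars. The three families of \cite{hkl} are PCFG (no restriction), PCFG-I ($B=T_1\oc T_2$) and PCFG-IE ($B=T\oc T$). In each, $\Theta$ is the set of strictly positive parameters, in non-redundant coordinates.

\paragraph{Change of basis.}
Let $\sG$ be the group of invertible $k\times k$ matrices $S$ with $\one^\top S=\one^\top$. It has dimension $k(k-1)$ and acts on grammars by
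\begin{equation}\label{eq:action}
S\cdot(\pi,B,O)=\bigl(S\pi,\ (S\otimes S)BS^{-1},\ OS^{-1}\bigr).
\end{equation}
This sends $T_j$ to $ST_jS^{-1}$ and, by induction, $\Phi_\tau$ to $\Phi_\tau S^{-1}$. So it preserves every $\Phi_\tau\pi$. Any member of the orbit $\sG\cdot\gamma$ therefore gives the correct joint law of sentence and topology, and with it the correct posterior over unlabeled parses.

\section{Identifiability}

Given a moment map $\mu$, the \emph{equivalence class} of $\theta_0$ is $\sS_\Theta(\theta_0)=\{\theta\in\Theta:\mu(\theta)=\mu(\theta_0)\}$.

\begin{definition}[Identifiability \cite{hkl}]
A family is \emph{globally identifiable} from $\mu$ if $\sS_\Theta(\theta_0)$ is finite for almost every $\theta_0\in\Theta$.
\end{definition}

The competitor $\theta$ here ranges over all of $\Theta$. In \cite[Theorem 1]{hkl}, finiteness is obtained only after a null set of competitors has been removed.

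\subsection{Observation functions}

Let $\mu_{r,\Lambda}$ be the list of all marginals of at most $r$ words in sentences of length at most $\Lambda$:
\[
\mu_{r,\Lambda}=\bigl(\E[x_{i_1}\otimes\cdots\otimes x_{i_s}\mid L]\ :\ 1\le s\le r,\ \ 1\le i_1<\dots<i_s\le L\le\Lambda\bigr).
\]
We allow $r=\infty$ and $\Lambda=\infty$. Thus $\mu_{\infty,\infty}$ is the entire sentence distribution, and $\mu_{2,\Lambda}$ is the mean of the all-pairs observation function $\phi_{**}$ of \cite{hkl} at lengths $1,\dots,\Lambda$.

\subsection{Certifying identifiability}

The certificate consists of three rank conditions. To state them, put
\[
P(u,v)=I-uT_2-vT_1,\qquad p(u,v)=\det P(u,v),\qquad G(u,v)=P(u,v)^{-1}.
\]

\begin{definition}[Regularity]
A grammar is \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] The matrices $T_1$, $T_2$, $\Obs(O,T_1)$ and $\Ctr(T_1,\pi)$ have rank $k$.
\item[(R2)] The following linear map from $\C^{k^2\times k}$ to $\C[u,v,w]^{d^2}$ is injective:
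\[
\mathcal N(X)=\bigl(O\adj P(u,v)\otimes O\adj P(v,w)\bigr)\,X\,\adj P(u,w)\,\pi .
\]
\item[(R3)] With $\tilde O=(OT_1^{-1}\otimes OT_2^{-1})B$, the matrix $\Obs(\tilde O,uT_2+vT_1)$ has rank $k$ for all $(u,v)\in\C^2\setminus\{0\}$.
\end{itemize}
\end{definition}

The checker takes a family and a finite order $r\ge2$. Its first two steps are the test of \cite{hkl}, run on a list of moments that we will show to be long enough.

\algbox{
$\Certify(r)$:\\
1. Draw $\tilde\theta$ uniformly from $\Theta$.\\
2. Answer ``yes'' if the Jacobian of $\mu_{r,\,kr(r+1)}$ at $\tilde\theta$ has rank $n$, and ``no'' if not.\\
3. Add ``certified'' if $\gamma(\tilde\theta)$ is regular, or if it is balanced and satisfies (R1) and (R2).
}

\begin{theorem}[Correctness of \Certify]\label{thm:checker}
For every family, the following hold with probability $1$.
\begin{itemize}
\item[(i)] The answer is ``yes'' if and only if the family is globally identifiable from $\mu_{r,\infty}$. Moreover, $\mu_{r,kr(r+1)}$ and $\mu_{r,\infty}$ have the same equivalence classes.
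\item[(ii)] If the answer is certified, then for almost every $\theta_0$, all $2\le r'\le\infty$ and all $3k-1\le\Lambda\le\infty$, the equivalence class under $\mu_{r',\Lambda}$ is
\[
\sS_\Theta(\theta_0)=\{\theta\in\Theta:\gamma(\theta)\in\sG\cdot\gamma(\theta_0)\}.
\]
In particular, the answer is correct for each of these moment maps, from $\mu_{2,3k-1}$ to the entire sentence distribution.
\item[(iii)] If the answer is certified, then for almost every $\theta_0$, a member of $\sG\cdot\gamma(\theta_0)$ can be computed from $\mu_{2,3k-1}(\theta_0)$ in deterministic polynomial time.
\end{itemize}
\end{theorem}

Polynomial time means $\mathrm{poly}(k,d)$ arithmetic operations, and polynomial bit complexity when the input is rational. The main work is done in Section~\ref{sec:unmix}, and the proof is completed in Appendix~\ref{app:checker}.

\subsection{Implementation of \Certify}

For fixed $r$, step 2 involves polynomially many moments, and their derivatives can be computed by the dynamic program of \cite{hkl}. Conditions (R1) and (R2) are ordinary rank computations. The matrix for (R2) has $k^3$ columns and $O(d^2k^3)$ rows.

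Condition (R3) also reduces to linear algebra. It holds if and only if $\Obs(\tilde O,T_2)$ has rank $k$ and $A(t)=\Obs(\tilde O,T_1+tT_2)$ has a polynomial left inverse of degree at most $2k^2$. Indeed, a left inverse forces full rank at every $t$. Conversely, suppose $A(t)$ has full rank at every $t$. Its $k\times k$ minors $f_i$ have degree at most $k^2$ and no common root, so $\sum a_if_i=1$ for some polynomials $a_i$. Reducing the other $a_i$ modulo one nonzero minor, we may assume that all $a_i$ have degree at most $k^2$. The same combination of the adjugates of the submatrices, padded with zero columns, is a left inverse. The existence of such an inverse is a linear system of polynomial size.

So for fixed $r$ the checker runs in polynomial time, given $\gamma(\tilde\theta)$ and its derivative.

\subsection{Identifiability of constituency models}

For the three standard families we can determine the outcome at every size. The proof is in Appendix~\ref{app:models}, and Figure~\ref{fig:results} compares the result with \cite{hkl}.

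\begin{theorem}\label{thm:models}
For all $k,d\ge2$, each of PCFG, PCFG-I and PCFG-IE is certified with probability $1$. For almost every $\theta_0$, and for every $\mu_{r,\Lambda}$ with $r\ge2$ and $\Lambda\ge3k-1$:
\begin{itemize}
\item[(a)] In PCFG, the class $\sS_\Theta(\theta_0)$ is a manifold of dimension exactly $k(k-1)$. All of its members have the same joint law of sentence and topology.
\item[(b)] In PCFG-I and PCFG-IE, the class consists of exactly the $k!$ relabelings of $\theta_0$. One of them can be computed from $\mu_{2,3k-1}(\theta_0)$ with polynomially many arithmetic operations and one $k\times k$ eigendecomposition.
\end{itemize}
\end{theorem}

\begin{figure}[t]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
&\multicolumn{2}{c|}{Hsu, Kakade and Liang \cite{hkl}}&\multicolumn{2}{c|}{Here: pairs, all $k,d\ge2$}\\
\cline{2-5}
Model&Identifiability&Estimator&Generic class&Estimator\\
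\hline
PCFG&no ($k,d\le8$, short sentences)&none&dimension $k(k-1)$&up to basis\\
PCFG-I&local ($k,d\le8$)&none&$k!$ points&up to labels\\
PCFG-IE&global ($d\ge k$), local ($k,d\le 8$)&triples, $d\ge k$&$k!$ points&up to labels\\
\hline
\end{tabular}
\caption{Results for constituency models. The entries with $k,d\le8$ are numerical and concern individual sentence lengths. Ours use the lengths $1,\dots,3k-1$ together.}
\label{fig:results}
\end{figure}

For the PCFG, the order cannot be lowered, and for fixed $d$ the length must be linear in $k$. When $d=2$, the next result puts the least sufficient length between $1.81k-3$ and $3k-1$.

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $\mu=\mu_{1,\infty}$, or let $\mu=\mu_{2,\Lambda}$ with $\Lambda+1<(6/(d-1)^2)^{1/3}(k-1)$. Then almost every PCFG shares its value of $\mu$ with a PCFG that has a different sentence distribution.
\end{proposition}

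The proof is in Appendix~\ref{app:more}. There we also treat PCFGs whose branching probabilities depend on the state, and show that pairs at the same lengths leave only finitely many possibilities.

\section{Unmixing algorithms}\label{sec:unmix}

We first put the mixture over topologies in closed form (Section~\ref{sec:general}). We then use this form to recover a regular grammar up to a change of basis (Section~\ref{sec:pcfg}), and finally fix the basis for the factorized models (Section~\ref{sec:pcfgi}).

\subsection{General case}\label{sec:general}

Positions $i_1<\dots<i_s$ cut the rest of a sentence into $s+1$ gaps, numbered $0,\dots,s$. We give each gap a variable and define the formal power series
\begin{equation}\label{eq:F}
F_s(u_0,\dots,u_s)=\sum_{L\ge s}\ \sum_{i_1<\dots<i_s\le L}c_L\,\E[x_{i_1}\otimes\cdots\otimes x_{i_s}\mid L]\ \prod_{j=0}^s(u_j-u_j^2)^{i_{j+1}-i_j-1},
\end{equation}
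where $i_0=0$ and $i_{s+1}=L+1$. Length $L$ contributes only terms of degree at least $L-s$. Hence the moments at lengths up to $\Lambda$ give $F_s$ through degree $\Lambda-s$.

For a topology $\sigma$ with $s$ leaves, name each node by its span $[i:j]$, meaning that it covers leaves $i+1,\dots,j$. Define
\[
\Psi^\sigma_{[i-1:i]}=O\,G(u_{i-1},u_i),\qquad
\Psi^\sigma_{[i:j]}=\bigl(\Psi^\sigma_{[i:m]}\otimes\Psi^\sigma_{[m:j]}\bigr)B\,G(u_i,u_j),
\]
where $[i:m]$ and $[m:j]$ are the children of $[i:j]$. The next lemma combines the backbones of \cite[Appendix C.2]{hkl} with the usual path decomposition of Catalan trees \cite{flajolet}.

\begin{lemma}[Rational moments]\label{lem:rational}
For every grammar, $F_s=\sum_\sigma\Psi^\sigma_{[0:s]}\pi$, where $\sigma$ ranges over the topologies with $s$ leaves. In particular,
\begin{align}
F_1(u,v)&=O\,G(u,v)\,\pi,\label{eq:F1}\\
F_2(u,v,w)&=\bigl(O\,G(u,v)\otimes O\,G(v,w)\bigr)B\,G(u,w)\,\pi.\label{eq:F2}
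\end{align}
\end{lemma}

\begin{proof}
The factor $c_L$ cancels the normalization in \eqref{eq:law}. So \eqref{eq:F} is a sum over all topologies with $s$ marked leaves, in which an unmarked leaf in gap $j$ has weight $u_j-u_j^2$. The paths from the root to the marked leaves form a topology $\sigma$ with $s$ leaves, with a chain of zero or more extra steps inserted above each node. Each extra step passes from a node to one of its children, and the subtree at the other child is unmarked. The marked topology corresponds bijectively to $\sigma$, the directions of the extra steps, and these subtrees.

The series $c(y)=\sum_Lc_Ly^L$ is the unique solution of $c=y+c^2$ without constant term, so $c(u-u^2)=u$. Also $\one^\top\Phi_\tau=\one^\top$ for every $\tau$. Summing over the shape and words of an unmarked subtree in gap $j$ therefore gives $u_j\one^\top$.

Consider the chain above $[i:j]$. A step to the right leaves a subtree in gap $i$ and contributes $(u_i\one^\top\otimes I)B=u_iT_2$. A step to the left leaves a subtree in gap $j$ and contributes $u_jT_1$. Summing over all chains gives $\sum_{m\ge0}(u_iT_2+u_jT_1)^m=G(u_i,u_j)$. The internal nodes of $\sigma$ contribute $B$, and its leaves contribute $O$.
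\end{proof}

\begin{lemma}[Short sentences determine long ones]\label{lem:stable}
If two grammars with $k$ states agree on $\mu_{r,kr(r+1)}$, then they agree on $\mu_{r,\infty}$.
\end{lemma}

\begin{proof}
Fix $s\le r$ and put $m=ks(s+1)/2$. A topology $\sigma$ has $2s-1\ge s$ distinct spans. Since $G=\adj P/p$, Lemma~\ref{lem:rational} gives $F_s=A/D$, where $D=\prod_{0\le i<j\le s}p(u_i,u_j)$ has degree at most $m$ and $A$ has degree at most $m-s$. Write $F_s'=A'/D'$ for the second grammar. The polynomial $AD'-A'D=DD'(F_s-F_s')$ has degree at most $2m-s$. By hypothesis it vanishes through that degree, so $F_s=F_s'$. Substituting $u_j=c(y_j)$ in \eqref{eq:F} recovers every moment of order $s$.
\end{proof}

\subsection{Application to the PCFG model}\label{sec:pcfg}

Expressions such as \eqref{eq:F1} are transfer functions of two-dimensional linear systems \cite{fm}. In one variable, the method of Ho and Kalman \cite{hokalman} reads the hidden space off the column space of a Hankel matrix. We apply it to all lines through the origin at once, in the spirit of realization over polynomial rings \cite{sontag}. The difficulty is that the basis obtained may vary from line to line, and we rule this out by a degree constraint. Put $Q(t)=T_1+tT_2$, so that $G(zt,z)=\sum_iz^iQ(t)^i$.

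\begin{lemma}[Realization]\label{lem:realize}
Let $C\in\C^{m\times k}$ satisfy $\one^\top C=\one^\top$. Suppose that $\Ctr(T_1,\pi)$ is invertible and that $\Obs(C,uT_2+vT_1)$ has rank $k$ for all $(u,v)\neq0$. From the polynomials $h_i(t)=CQ(t)^i\pi$, $0\le i<2k$, one can compute in polynomial time
\begin{equation}\label{eq:quad}
(S\pi,\ ST_1S^{-1},\ ST_2S^{-1},\ CS^{-1})\quad\text{for some }S\in\sG .
\end{equation}
Every quadruple $(\pi',T_1',T_2',C')$ of the same dimensions, with $\one^\top C'=\one^\top$ and the same $h_i$, has the form \eqref{eq:quad}.
\end{lemma}

\begin{proof}
Let $W(t)$ have row blocks $CQ(t)^i$ for $0\le i\le k$. The block Hankel matrix
\[
\sH=(h_{i+j})_{0\le i\le k,\ 0\le j<k}=W(t)\Ctr(Q(t),\pi)
\]
has rank $k$ and the same column space as $W$ over $\C(t)$, since its second factor is invertible at $t=0$. Let $\sY$ be the complex vector space of those $y=(y_0,\dots,y_k)$ in this column space for which each block $y_i$ is a polynomial of degree at most $i$. We claim that
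\begin{equation}\label{eq:Y}
\sY=\{W\xi:\xi\in\C^k\}.
\end{equation}
The right side is clearly contained in $\sY$. Conversely, let $y=W\xi\in\sY$ with $\xi\in\C(t)^k$. At each $t_0\in\C$ some $k\times k$ minor of $W$ is nonzero, so by Cramer's rule $\xi$ has no pole at $t_0$. Next divide block $i$ by $t^i$:
\[
t^{-i}y_i=C(T_2+t^{-1}T_1)^i\,\xi .
\]
The left side is a polynomial in $t^{-1}$, and the matrix on the right has rank $k$ at $t^{-1}=0$. So $\xi$ has no pole at infinity either. It is therefore constant, which proves \eqref{eq:Y}.

To compute $\sY$, choose a set $J$ of $k$ rows such that $\sH_J(0)$ is invertible. A vector $y$ lies in the column space exactly when $\det(\sH_J)\,y=\sH\adj(\sH_J)\,y_J$. This is a linear system of polynomial size in the coefficients of $y$.

Choose a basis of $\sY$ whose members satisfy $\one^\top y_0=1$, and arrange it as the columns of a matrix $Y$ with blocks $Y_i$. By \eqref{eq:Y} such a basis exists, and $Y=WS^{-1}$ for some $S\in\sG$. Then $Y_0=CS^{-1}$, and the equations
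\begin{equation}\label{eq:shift}
Y_i\hat\pi=h_i,\qquad Y_i\hat Q=Y_{i+1}\qquad(0\le i<k)
\end{equation}
have the unique solution $\hat\pi=S\pi$, $\hat Q=SQ(t)S^{-1}$ for each $t$. Solving them at $t=0$ and $t=1$ gives \eqref{eq:quad}.

For a second quadruple we also have $\sH=W'\Ctr(Q',\pi')$. Since $\sH$ has rank $k$, the $k$ columns of $W'$ are independent and span its column space. They satisfy the degree bounds and the normalization, so $Y=W'$ is an admissible basis. For this basis, $\pi'$ and $Q'$ solve \eqref{eq:shift}.
\end{proof}

We would like to apply the lemma to \eqref{eq:F1}, but with a two-word vocabulary $O$ may have too few rows to meet its hypothesis. Pairs supply more rows. If $T_1$ and $T_2$ are invertible, then $vG(u,v)\to-T_1^{-1}$ and $vG(v,w)\to-T_2^{-1}$ as $v\to\infty$. By \eqref{eq:F2},
\begin{equation}\label{eq:limit}
\lim_{v\to\infty}v^2F_2(u,v,w)=\tilde O\,G(u,w)\,\pi .
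\end{equation}
This has the form of \eqref{eq:F1} with $d^2$ words. Since $\one^\top T_2^{-1}=\one^\top$, we also have
\begin{equation}\label{eq:O}
(I\otimes\one^\top)\tilde O=OT_1^{-1}T_1=O,\qquad\text{and so}\qquad\one^\top\tilde O=\one^\top .
\end{equation}

\algbox{
$\UnmixPairs(\mu_{2,3k-1})$:\\
1. Expand $F_1$ through degree $2k-1$, and find $p$ from the linear system \eqref{eq:CH}.\\
2. Expand $F_2$ through degree $3k-3$, and find $N=p(u,v)\,p(v,w)\,p(u,w)\,F_2$.\\
3. Compute the limit \eqref{eq:limit}.\\
4. Obtain $\pi,T_1,T_2,O$ in a common basis from Lemma~\ref{lem:realize} and \eqref{eq:O}.\\
5. In that basis, solve the linear system $\mathcal N(B)=N$.
}

\begin{theorem}[Unmixing from pairs]\label{thm:unmix}
Let $\gamma$ be a regular grammar. Given $\mu_{2,3k-1}(\gamma)$, \UnmixPairs{} returns a member of $\sG\cdot\gamma$ in polynomial time. Every grammar $\gamma'$ with $k$ states and the same $\mu_{2,3k-1}$ equals $S\cdot\gamma$ for a unique $S\in\sG$.

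If $\gamma$ is balanced and satisfies (R1) and (R2), the same conclusions hold for balanced $\gamma'$, with a simpler version of steps 3 and 4.
\end{theorem}

No rank condition is imposed on $\gamma'$.

\begin{proof}
We go through the steps for $\gamma$ and $\gamma'$ together.

\emph{Step 1.} The coefficient of $z^i$ in $F_1(zt,z)$ is $m_i(t)=OQ(t)^i\pi$, and the input gives it for $i<2k$. Write $p(zt,z)=1+\sum_{j=1}^kq_j(t)z^j$. By the Cayley--Hamilton theorem,
\begin{equation}\label{eq:CH}
m_{i+k}+\sum_{j=1}^kq_j\,m_{i+k-j}=0\qquad(0\le i<k).
\end{equation}
Up to column order, the coefficient matrix is $\Obs(O,Q)\Ctr(Q,\pi)$. It has rank $k$ at $t=0$ by (R1), and hence over $\C(t)$. So \eqref{eq:CH} determines the $q_j$, and with them $p$. The coefficients belonging to $\gamma'$ solve the same system, so $p'=p$. The coefficients of $v^k$ and $u^k$ in $p(u,v)$ are $(-1)^k\det T_1$ and $(-1)^k\det T_2$. Thus $T_1'$ and $T_2'$ are invertible as well.

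\emph{Step 2.} By \eqref{eq:F2}, $N=\mathcal N(B)$ is a polynomial of degree at most $3k-3$. It is therefore determined by $p$ and by $F_2$ through degree $3k-3$, which the input provides. It follows that $N'=N$ and $F_2'=F_2$.

\emph{Step 3.} The limit is the coefficient of $v^{2k-2}$ in $N$, divided by $\det T_1\det T_2\cdot p(u,w)$. Equations \eqref{eq:limit} and \eqref{eq:O} hold for both grammars.

\emph{Step 4.} By (R1), (R3) and \eqref{eq:O}, Lemma~\ref{lem:realize} applies with $C=\tilde O$. Its input comes from expanding \eqref{eq:limit} at $(u,w)=(zt,z)$. Using \eqref{eq:O} again, we obtain the quadruple $(\pi,T_1,T_2,O)$ of $\hat S\cdot\gamma$ for some $\hat S\in\sG$. The lemma also shows that $\gamma'$ has the same quadruple as $S\cdot\gamma$ for some $S\in\sG$.

\emph{Step 5.} The map $\mathcal N$ depends only on this quadruple. A change of basis composes $\mathcal N$ with an invertible linear map, and so preserves (R2). Hence step 5 returns the production matrix of $\hat S\cdot\gamma$. Likewise $\gamma'$ and $S\cdot\gamma$ have the same $\mathcal N$ and the same $N$, so they are equal. Finally, $S$ is unique because
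\begin{equation}\label{eq:S}
S=\Ctr(T_1',\pi')\Ctr(T_1,\pi)^{-1}.
\end{equation}

The algorithm has a bounded number of stages. Each consists of linear algebra and arithmetic on polynomials of degree $\mathrm{poly}(k)$ in at most three variables, so it runs in polynomial time.

In the balanced case, write $T=T_1=T_2$ and omit step 3. In step 4, follow the proof of Lemma~\ref{lem:realize} with $C=O$ and $t=0$, taking $\sY$ to be the column space of the constant matrix $(OT^{i+j}\pi)$. Then \eqref{eq:Y} is immediate from (R1), and \eqref{eq:shift} determines $\pi$ and $T$. This is the ordinary Ho--Kalman method. The rest is unchanged.
\end{proof}

\subsection{Application to the PCFG-I and PCFG-IE models}\label{sec:pcfgi}

For factorized productions, the basis can be fixed by a standard eigenvector argument \cite{chang,ahk}.

\begin{lemma}\label{lem:basis}
Let $\gamma$ have $B=T_1\oc T_2$ with $T_1,T_2$ invertible, and let $\hat\gamma=S\cdot\gamma$. Then $\gamma$ can be computed from $\hat\gamma$, up to relabeling, with polynomially many arithmetic operations and one eigendecomposition. If also $\hat B=\hat T_1\oc\hat T_2$, then $S$ is a permutation matrix.
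\end{lemma}

\begin{proof}
Define $\Delta$ by $\Delta e_i=e_i\otimes e_i$, so that $B=(T_1\otimes T_2)\Delta$. From $\hat\gamma$ we compute
\[
\hat\Delta=(\hat T_1^{-1}\otimes\hat T_2^{-1})\hat B=(S\otimes S)\Delta S^{-1},
\qquad
(\eta^\top\otimes I)\hat\Delta=S\diag(S^\top\eta)S^{-1}.
\]
Take $\eta=(1,j,\dots,j^{k-1})^\top$. Two given columns of $S$ yield equal eigenvalues for at most $k-1$ values of $j$. So some $j\in\{1,\dots,k^3\}$ gives distinct eigenvalues, and we can find it by computing discriminants. The eigenvectors, scaled to sum to one, are the columns of $S$. We then invert \eqref{eq:action}.

If $\hat B=\hat T_1\oc\hat T_2$, then $\hat\Delta=\Delta$. Each column $s$ of $S$ then satisfies $\Delta s=s\otimes s$, that is, $\diag(s)=ss^\top$. So $s$ is a coordinate vector.
\end{proof}

When the vocabulary is large, PCFG-I can be unmixed from sentences of constant length.

\begin{proposition}[Short sentences]\label{prop:short}
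If $d\ge k$, almost every PCFG-I can be recovered from $\mu_{2,5}$, up to relabeling, with polynomially many arithmetic operations and eigendecompositions.
\end{proposition}

The proof is in Appendix~\ref{app:more}.

\section{Discussion}

Random topology is usually seen as the main obstacle to learning a grammar by moments. In the models studied here it also supplies information. As the three gaps around a pair of words vary, they probe the three indices of the production tensor, and this determines all $k^3$ productions up to a change of basis, even with two word types.

Several questions remain. We use exact moments and prove no polynomial bound on sample complexity; the linear systems may be badly conditioned when $k$ is much larger than $d$. We combine several lengths, and do not settle what a single length determines. Our checker is specific to constituency families, whereas the test of \cite{hkl} applies to any polynomial moment map. Finally, for state-dependent branching we prove finite ambiguity (Proposition~\ref{prop:general}), but neither uniqueness nor an efficient algorithm.

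\appendix

\section{Proof of Theorem~\ref{thm:checker}}\label{app:checker}

\emph{Part (i).} By Lemma~\ref{lem:stable}, the polynomial map $\mu=\mu_{r,kr(r+1)}$ has the same classes as $\mu_{r,\infty}$. With probability $1$, its Jacobian attains its maximal rank at $\tilde\theta$. If this rank is less than $n$, the constant rank theorem shows that almost every class is infinite, as in \cite{hkl}.

If the rank is $n$, we use a standard dimension argument for semialgebraic sets \cite[Chapter 2]{bcr}. The set $Z\subset\R^n$ on which the rank drops is a proper algebraic subset, so $\mu(Z)$ is semialgebraic of dimension less than $n$. The semialgebraic set $\mathcal E=\mu^{-1}(\mu(Z))$ has empty interior. Otherwise it would contain a ball on which $\mu$ is injective, and the image of that ball would be a subset of $\mu(Z)$ of dimension $n$. So $\mathcal E$ has measure zero. For $\theta_0\notin\mathcal E$, the fiber of $\mu$ through $\theta_0$ in $\R^n$ avoids $Z$, so all its points are isolated. An algebraic set has finitely many connected components, so the fiber is finite.

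\emph{Parts (ii) and (iii).} Conditions (R1) and (R2) are Zariski open. So is (R3), among grammars with $T_1,T_2$ invertible. Indeed, the pairs $(\gamma,[u:v])$ at which the rank drops form a closed set, and projection along the projective line takes closed sets to closed sets \cite[Chapter 1]{shaf}.

Hence, if $\gamma(\tilde\theta)$ is regular, so is $\gamma(\theta_0)$ for almost every $\theta_0$. Suppose instead that the certificate was issued for a balanced grammar. Unless $T_1-T_2$ vanishes identically on the family, this event has probability zero. So we may assume that every $\gamma(\theta)$ is balanced, and then (R1) and (R2) hold for almost every $\theta_0$.

In both cases Theorem~\ref{thm:unmix} applies to $\gamma(\theta_0)$ and to every competitor in the family. It gives (iii), and shows that agreement on $\mu_{2,3k-1}$ forces $\gamma(\theta)\in\sG\cdot\gamma(\theta_0)$. Conversely, members of an orbit agree on $\mu_{\infty,\infty}$. This proves (ii). \qed

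\section{Proof of Theorem~\ref{thm:models}}\label{app:models}

The complex parameters of each of the three families form an affine space, and the conditions are Zariski open. Nonempty open subsets of an affine space intersect, so it suffices to give one example for each condition. The examples need not be stochastic. In both of ours, $O$ has rows $o^\top$ and $\one^\top-o^\top$, followed by $d-2$ zero rows.

\paragraph{An example for (R1) and (R2) in PCFG-IE.}
Choose a basis $b_1,\dots,b_k$ with $\one^\top b_1=1$ and $\one^\top b_i=0$ for $i>1$. Choose distinct nonzero numbers $\lambda_1=1,\lambda_2,\dots,\lambda_k$. Set
\[
Tb_i=\lambda_ib_i,\qquad o^\top b_i=1,\qquad\pi=\textstyle\sum_ib_i,\qquad B=T\oc T .
\]
All columns sum to one, and (R1) follows from the Vandermonde determinant. For (R2), write $Xb_l=\sum_{i,j}X_{ijl}\,b_i\otimes b_j$. The first entry of $\mathcal N(X)$, divided by $p(u,v)p(v,w)p(u,w)$, is
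\[
\sum_{i,j,l}\frac{X_{ijl}}{\bigl(1-\lambda_i(u+v)\bigr)\bigl(1-\lambda_j(v+w)\bigr)\bigl(1-\lambda_l(u+w)\bigr)} .
\]
The forms $u+v$, $v+w$ and $u+w$ are independent coordinates, and the $k$ functions $1/(1-\lambda_iz)$ are linearly independent. So the sum vanishes only if $X=0$.

\paragraph{An example for (R3) in PCFG-I.}
In this family $\tilde O=O\oc O$. Let $o$ have distinct entries. The row space of $\tilde O$ is spanned by $\one$, $o$ and the entrywise square of $o$, so it has dimension $\min(3,k)$. If $k\le3$, then (R3) holds with $T_1=T_2=I$.

Let $k\ge4$. The kernel $K$ of $\tilde O$ has dimension $k-3$ and lies in $V=\{\xi:\one^\top\xi=0\}$. Extend a basis $b_1,\dots,b_{k-3}$ of $K$ to a basis $b_1,\dots,b_{k-1}$ of $V$, and choose $b_0$ with $\one^\top b_0=1$. Let $T_1$ fix $b_0$ and permute the other vectors cyclically, $b_1\mapsto b_2\mapsto\cdots\mapsto b_{k-1}\mapsto b_1$. Put $T_2=T_1^2$. Both matrices are invertible and have unit column sums.

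If $\xi\in K\setminus\{0\}$ has its last nonzero coordinate at $b_i$, then $T_1\xi$ and $T_2\xi$ have theirs at $b_{i+1}$ and $b_{i+2}$. So $\xi,T_1\xi,T_2\xi$ are independent, and $K$ contains no eigenvector of $uT_2+vT_1$ for $(u,v)\ne0$. We conclude by the usual Hautus argument. The kernel of $\Obs(\tilde O,uT_2+vT_1)$ lies in $K$, and it is invariant under $uT_2+vT_1$ by Cayley--Hamilton. If it were nonzero it would contain an eigenvector. Hence (R3) holds.

\paragraph{The equivalence classes.}
The first example certifies PCFG-IE, which is balanced. Both examples lie in PCFG-I, so that family contains a regular grammar, and therefore so does PCFG. Thus Theorem~\ref{thm:checker}(ii) and (iii) apply to all three families.

In PCFG, the class consists of the positive grammars $S\cdot\gamma(\theta_0)$. By \eqref{eq:S}, the matrix $S$ is real and is a smooth function of $S\cdot\gamma(\theta_0)$. So the class is diffeomorphic to an open subset of the real points of $\sG$, and this subset contains $I$. With Section~\ref{sec:models}, this proves (a).

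In the factorized families, Lemma~\ref{lem:basis} shows that $S$ must be a permutation matrix. Every permutation preserves the family, and by \eqref{eq:S} different permutations give different grammars. Running \UnmixPairs{} and then Lemma~\ref{lem:basis} recovers the parameters. This proves (b). \qed

\section{Additional results}\label{app:more}

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $\gamma$ be a positive regular PCFG. By Theorem~\ref{thm:unmix}, it is enough to find a PCFG outside $\sG\cdot\gamma$ with the same value of $\mu$.

For $\mu_{1,\infty}$, add a small nonzero multiple of $(e_1-e_2)\otimes(e_1-e_2)$ to a column of $B$. This leaves $\pi,T_1,T_2,O$ unchanged, and hence also \eqref{eq:F1}. The new grammar is outside the orbit, since \eqref{eq:S} would force $S=I$.

The list $\mu_{2,\Lambda}$ is an affine function of those of its entries that do not involve the last word type. Their number is
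\[
(d-1)\binom{\Lambda+1}{2}+(d-1)^2\binom{\Lambda+1}{3}\le\frac{(d-1)^2(\Lambda+1)^3}{6}<(k-1)^3 .
\]
The family has $n=k^3+k(d-1)-1$ parameters, and $n-k(k-1)\ge(k-1)^3$. By the constant rank theorem, almost every class contains a manifold of dimension greater than $k(k-1)$. Such a manifold cannot lie in one orbit. \qed

\subsection{Proof of Proposition~\ref{prop:short}}

Put $a(v)=p(v,0)$, $b_0(v)=p(0,v)$ and $b_1(v)=(\partial_up)(0,v)$. We assume that:
\begin{enumerate}
\item $O$ has rank $k$, $\pi$ is positive, and the ratios $(T_1\pi)_i/\pi_i$ are distinct;
\item $T_1$ and $T_2$ each have distinct nonzero eigenvalues, and share only the eigenvalue $1$;
\item $b_0$ and $b_1$ are coprime.
\end{enumerate}
The first two conditions clearly hold almost everywhere. The third is the nonvanishing of a resultant when $T_1$ is invertible. It holds when $T_1=T_2$ has distinct nonzero eigenvalues, because then $b_1=b_0'$. So it too holds almost everywhere.

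View $F_2$ as a $d\times d$ matrix. The input gives it through degree $3$. Its constant term $OT_1\diag(\pi)T_2^\top O^\top$ has the same range as $O$. Choose a basis matrix $U$ of this range with unit column sums. Then $O=US$ for some $S\in\sG$, and we use hats for quantities belonging to $S\cdot\gamma$. Removing $U$ from both sides of \eqref{eq:F2} gives, through degree $3$,
\[
\hat F=\hat G(u,v)\,M(u,w)\,\hat G(v,w)^\top,
\qquad
M(u,w)=\hat T_1S\diag\bigl(G(u,w)\pi\bigr)S^\top\hat T_2^\top .
\]
The matrix $M_0=M(0,0)$ is invertible, and $\one^\top M_0\one=1$. The series
\[
R(u,v)=\hat F(u,v,0)^{-1}=(I-v\hat T_2)^\top M(u,0)^{-1}(I-u\hat T_2-v\hat T_1)
\]
is quadratic in $v$. Its terms through degree $3$ therefore determine it modulo $u^2$.

We have $\det R=a(v)p(u,v)/\det M(u,0)$. Dividing by the coefficient of $v^{2k}$ gives a nonzero constant times $a\,(b_0+ub_1)$, modulo $u^2$. By condition 3, $a$ is the greatest common divisor of $ab_0$ and $ab_1$. So we obtain $b_0$ up to scale. Its roots are the reciprocals of the eigenvalues of $\hat T_1$.

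At each root $v_0$, the kernel of $R(0,v_0)$ is the corresponding eigenline of $\hat T_1$. For $v_0\ne1$ this holds because $I-v_0\hat T_2$ is invertible. For $v_0=1$, the kernel of $(I-\hat T_2)^\top$ is spanned by $\one$, so $R(0,1)\xi=0$ implies $(I-\hat T_1)\xi=\alpha M_0\one$ for some $\alpha$. Summing the entries gives $\alpha=0$. We have thus found $\hat T_1$.

The coefficient of $v$ in $\hat F$ is $\hat T_1M_0+M_0\hat T_2^\top$, which gives $\hat T_2$. The coefficient of $w$ is $M_0\hat T_1^\top+\hat T_1S\diag(T_1\pi)S^\top\hat T_2^\top$. So we know $X=S\diag(\pi)S^\top$ and $Y=S\diag(T_1\pi)S^\top$. By condition 1, the eigenvectors of $YX^{-1}$, scaled to sum to one, are the columns of $S$. From $S$ we obtain $O$, $T_1$, $T_2$ and $\pi$. \qed

\subsection{State-dependent branching}

In an \emph{ordinary PCFG}, each state has its own probability of branching. The parameters are a nonnegative triple $(\pi,B,O)$ with $\one^\top\pi=1$ and $\one^\top B+\one^\top O=\one^\top$. The entries of $\Phi_\tau\pi$ are then the joint probabilities of the topology $\tau$ and a sentence.

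\begin{proposition}\label{prop:general}
Let $k,d\ge2$. For almost every ordinary PCFG with $k$ states, the probabilities
\[
\Pr(\text{length}=L,\ x_i=e_a,\ x_j=e_b),\qquad i\le j\le L\le3k-1,
\]
are compatible with only finitely many joint laws of sentence and topology among ordinary PCFGs with $k$ states.
\end{proposition}

\begin{proof}
Let $\C^n$ be the space of all triples $(\pi,B,O)$, with no normalization. The displayed quantities extend to a polynomial map $\nu$ on $\C^n$. The full group $\mathrm{GL}_k$ acts by \eqref{eq:action}, preserving $\nu$ and every $\Phi_\tau\pi$. Choose a regular grammar $\gamma_*$, in the sense of Section~\ref{sec:models}, for which $\Ctr(T_1+T_2,\pi)$ is invertible. This extra open condition holds in the first example of Appendix~\ref{app:models}, so such a grammar exists.

\emph{Near $\gamma_*$, the fiber of $\nu$ lies in one orbit.} Let $\gamma$ be a nearby triple in the fiber. After a change of basis close to $I$, we may assume $\one^\top O=\one^\top$. The total weight of sentences of length $L$ is $c_L$ for $L\le3k-1$, and $L=1$ gives $\one^\top\pi=1$. Put $\delta=\one^\top B-\one^\top$. We show that $\delta=0$.

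Let $f(y)$ be the row vector of generating functions, by length, of the total weight derived from each state. It satisfies $f=y\one^\top+(f\otimes f)B$. Writing $f(u-u^2)=u\one^\top+\varepsilon(u)$, we get
\[
\varepsilon=u^2\delta+u\,\varepsilon\,(T_1+T_2)+(\varepsilon\otimes\varepsilon)B,\qquad\varepsilon(0)=0 .
\]
By induction, the coefficient of $u^{j+2}$ in $\varepsilon$ is $\delta(T_1+T_2)^j+O(\|\delta\|^2)$, uniformly near $\gamma_*$ for $0\le j<k$. The total weights at lengths up to $k+1$ force $\varepsilon\pi$ to vanish through degree $k+1$. Hence $\delta\Ctr(T_1+T_2,\pi)=O(\|\delta\|^2)$, and so $\delta=0$ if $\gamma$ is close enough to $\gamma_*$. Thus $\gamma$ is a grammar with the same $\mu_{2,3k-1}$ as $\gamma_*$, and Theorem~\ref{thm:unmix} puts it in the orbit.

\emph{Generic fibers.} We use the theorem on the dimension of fibers \cite[Chapter 1]{shaf}. For a dominant morphism $X\to Y$ of irreducible varieties, every component of every nonempty fiber has dimension at least $\dim X-\dim Y$, with equality over a dense open subset of $Y$. The fiber through $\gamma_*$ has local dimension at most $k^2$. So generic fibers have dimension at most $k^2$.

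Let $Z$ be the proper algebraic subset on which $\Ctr\bigl((I\otimes\one^\top O)B,\pi\bigr)$ is singular. The action multiplies this matrix on the left by $S$. Points outside $Z$ therefore have trivial stabilizer, and their orbits have dimension $k^2$. So a generic fiber has pure dimension $k^2$. By the same theorem applied to the components of $Z$, it meets $Z$ in smaller dimension.

Each of the finitely many components of such a fiber thus contains a point outside $Z$. It is invariant under the connected group $\mathrm{GL}_k$, so it is the closure of the orbit of that point. All $\Phi_\tau\pi$ are constant on an orbit closure. This proves finiteness for every triple in a nonempty Zariski open set $\mathcal U\subseteq\C^n$.

\emph{Normalization.} Finiteness is preserved by $\mathrm{GL}_k$ and by rescaling $\pi$, so we may enlarge $\mathcal U$ to be invariant under both. It contains a positive triple whose entries are so small that $f(1)$ converges. Applying $S=\diag(f(1))$ and rescaling $\pi$ turns this triple into an ordinary PCFG. So $\mathcal U$ meets the affine space of normalized parameters, and hence contains almost every ordinary PCFG.
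\end{proof}

\end{document}
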